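\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bG}{\overline{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Dirr}{D_{\mathrm{irr}}}
\newcommand{\Dreg}{D_{\mathrm{reg}}}
\newcommand{\Dspan}{D_{\mathrm{span}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ind}{Ind}

\title[Degree Bounds Independent of the Group]{Polynomial and Unitary Invariants of Finite Groups: Degree Bounds Independent of the Group}
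\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cubic invariants separate generic orbits in the regular representation of a finite group. Unitary invariants of degree six do the same, up to a global phase, for the finite Heisenberg group. In neither case does the degree grow with the group.

We show that these are instances of two general theorems. If every irreducible representation of a finite group $G$ occurs among the polynomials of degree at most $j$ on $V$, then invariants of degree at most $(2j)^C$ generate the invariant field and separate generic orbits. If $V$ is irreducible and every irreducible representation of $G$ modulo scalars occurs in $(V\otimes V^*)^{\otimes j}$, then unitary invariants of degree at most $(2j)^C$ separate generic orbits up to a global phase. The constant $C$ is absolute.

As an application, unitary invariants of one fixed degree separate generic orbits up to phase for all primitive solvable linear groups. More generally, we determine exactly which nonabelian composition factors can be allowed in such a statement.
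\end{abstract}

\maketitle

\section{Introduction}

A finite group $G$ acting on a complex vector space $V$ may need invariants of degree $|G|$ to generate its invariant ring, or even to separate all of its orbits \cite{DK}. Generic orbits can often be separated much earlier. The degree they require governs the number of samples needed to estimate a signal from noisy, randomly transformed copies \cite{BBK}, so one would like to know when it stays bounded as the group grows.

Edidin and Katz \cite{EK} proved that it is bounded for regular representations. Katz \cite{Katz} then studied the finite Heisenberg group using \emph{unitary invariants}, the invariant polynomials in $x$ and $\bar x$, and asked what these can achieve for other groups. We answer with bounds that apply to every finite group and whose hypotheses can be checked from characters.

\begin{remark}
Throughout, $G$ is a finite subgroup of $U(V)$ and $N=\dim V$. We write $Z$ for the subgroup of scalars in $G$, and $\bG=G/Z$. Generic means outside a proper real algebraic subset. Inner products are linear in the first variable, and $\|\cdot\|$ on matrices is the operator norm. The letters $C$ and $\alpha$ denote positive absolute constants, which may change from line to line.
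\end{remark}

\begin{definition}
Let $\gamma(V,G)$ be the least $d$ with the following property: for generic $x$, every $y$ that agrees with $x$ on the polynomial invariants of degree $\le d$ lies in $Gx$. Define $\gamma^U(V,G)$ in the same way with unitary invariants. The degree needed for separation \emph{up to a global phase} is $\gamma^P(V,G)=\gamma^U(V,S^1G)$.
\end{definition}

\begin{definition}
Let $\Dirr(V,G)$ be the least $j$ such that $\C[V]_{\le j}$ contains every irreducible representation of $G$. Let $\nu(V,G)$ be the least $j\geq1$ such that $\End(V)^{\otimes j}$ contains every irreducible representation of $\bG$.
\end{definition}

\subsection{Motivating examples}

\begin{example}[Regular and multiplicity-free representations]
If $V$ contains the regular representation, then $\gamma\le3$ \cite{EK}. The proof uses the linear independence of a generic orbit. Suppose instead that $V$ contains each irreducible representation only once. Then $\Dirr$ is still $1$, but for nonabelian $G$ no orbit of size $|G|$ is independent, and cubic invariants fail for dihedral groups \cite[Corollary IV.3]{EK}. We will see that one fixed degree nevertheless works for all $G$.
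\end{example}

\begin{example}[The Heisenberg group]
Let $H_N$ be generated by the shifts $T_k$ and modulations $M_n$ of $\C^N$. Its center excludes nonconstant polynomial invariants of degree less than $N$. However, $\End(\C^N)$ is the regular representation of $\overline{H}_N=\Z_N^2$, with eigenbasis $T_kM_n$, so $\nu=1$. The coordinates of $xx^*$ in this basis are generically nonzero, and the bispectrum of $xx^*$ gives $\gamma^P\le6$. This bound is stated in \cite{Katz}, with a different argument that we do not use.
\end{example}

\begin{example}[Dihedral groups in the plane]\label{ex:dihedral}
For the dihedral group of order $2m$ acting on $\C^2$, every unitary invariant of degree less than $m$ is invariant under all rotations. Thus $\gamma^P\ge m$, although the group is solvable and irreducible.
\end{example}

\subsection{Results and earlier work}

The closest earlier result is due to Blum-Smith and Derksen. Let $\Dspan$ be the least $d$ such that $\C[V]_{\le d}$ spans $\C(V)$ over $\C(V)^G$.

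\begin{theorem}[{\cite[Theorem 1.3]{BD}}]\label{thm:BD}
The field $\C(V)^G$ is generated by polynomial invariants of degree at most $2\Dspan+1$.
\end{theorem}

To use this one must bound $\Dspan$. If $\Dreg$ is the least $d$ such that $\C[V]_{\le d}$ contains the regular representation, then
\[
\Dirr\le\Dreg\le\Dspan\le|G|-1
\]
by \cite{BD}, which refines work of Koll\'ar and Tiep \cite{KT}. The last inequality is sharpened in \cite{BCGMS}. For abelian groups the three degrees coincide, since one can work with monomials. For general groups we know of no earlier bound for $\Dspan$ or $\gamma$ in terms of $\Dirr$ or $\Dreg$ alone. Theorem~\ref{thm:A} shows that the three degrees are polynomially equivalent, uniformly in $G$ and $V$.

Section~\ref{sec:irr} treats irreducible representations. There we determine $\gamma^U$ and $\gamma^P$ up to a factor depending only on $\log|\bG|/\log N$, and we bound $\gamma^P$ by a polynomial in $\nu$. Section~\ref{sec:prim} applies this to primitive groups. The restriction on composition factors that appears there is the one introduced for permutation groups by Babai, Cameron and P\'alfy \cite{BCP}. The results are collected in Theorem~\ref{thm:main}. They depend on the classification of finite simple groups, through Lemma~\ref{lem:test} and Section~\ref{sec:prim}.

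\section{Bounds in Terms of the Dimension}

We first prove two estimates that are polynomial in $N$ and do not involve $|G|$. They will be applied to spaces of small dimension.

A linear group is \emph{primitive} if it permutes no decomposition of the space into two or more nonzero summands. For unitary groups it suffices to test orthogonal decompositions. By Clifford's theorem, a normal subgroup of a primitive group acts isotypically. In particular, an abelian normal subgroup is scalar.

We use the theorem of Landazuri and Seitz \cite{LS} in the following form. A nontrivial projective complex representation of a simple group of Lie type of rank $\ell$ over $\F_q$ has dimension
\begin{equation}\label{eq:LS}
N\ge q^{\alpha\ell}.
\end{equation}

The next lemma uses the generalized Fitting subgroup as in the work on Jordan's theorem \cite{Collins}, together with the classical commutator argument of Frobenius.

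\begin{lemma}\label{lem:test}
There are an orthogonal decomposition $V=\bigoplus V_i$ and a set $\cT\subset\End(V)$, stable under conjugation by $G$, such that:
\begin{enumerate}
\item $|\cT|\le(2N)^C$, and $\|t\|\le1$ for all $t\in\cT$;
\item $\|t-t'\|\ge1/(2N)$ for distinct $t,t'\in\cT$;
\item an element of $G$ commuting with all of $\cT$ acts on each $V_i$ as a scalar.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $G$ is primitive and $N\ge2$. We may replace $G$ by $S^1G\cap SU(V)$, which has the same projective image. Then $|Z|\le N$. We will choose $\cT\subset G$ with $1\in\cT$.

Property (2) holds for all of $G$. Indeed, let $g\ne1$ be nearest to the identity, and suppose that $\|g-1\|<1/(2N)$. Since $\|[g,h]-1\|\le2\|g-1\|\|h-1\|$, the conjugates of $g$ commute with each other. So $g$ is scalar, hence an $N$th root of unity, which is impossible at this distance.

The Fitting subgroup $F$ has class at most two, since otherwise the last noncentral term of its lower central series would be abelian and normal in $G$. Also $Z(F)=Z$. Each $g\in F\setminus Z$ is therefore conjugate to $\lambda g$ for some scalar $\lambda\neq1$, and has trace zero. Thus representatives of $F/Z$ are orthogonal in $\End(V)$, and $|F|\le N^3$.

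The product of the components of $G$ acts isotypically and faithfully. Hence there are at most $\log_2N$ components. For each component $L$ we have $Z(L)\le Z$, and the simple group $T=L/Z(L)$ has a nontrivial projective representation of dimension at most $N$. We claim that $T\setminus\{1\}$ has a nonempty $\operatorname{Aut}(T)$-stable subset of size at most $N^C$.
\begin{itemize}
\item If $T=A_m$ with $m\ge9$, then $m\le N+1$. Take the $3$-cycles.
\item If $T$ is classical of rank $\ell>8$, take the long root elements. They lift to matrices $u$ with $u-1$ of rank at most two on the natural module. So there are at most $q^{C\ell}$ of them, and \eqref{eq:LS} applies.
\item In all other cases $|T|\le N^C$, by \eqref{eq:LS} and the classification. Take $T\setminus\{1\}$.
\end{itemize}
Let $\cT$ be the union of $F$ and the preimages of these subsets in the components. It satisfies (1) and generates the generalized Fitting subgroup. The centralizer of that subgroup is $Z(F)=Z$ \cite[\S31]{Asch}, which gives (3).

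In general, choose an orthogonal decomposition $V=\bigoplus V_i$ permuted by $G$, with as many nonzero summands as possible. The stabilizer of $V_i$ acts primitively on $V_i$. Construct a set as above for one summand in each orbit, taking $\{1\}$ in dimension one. Extend its elements by zero, and let $\cT$ consist of all their $G$-conjugates. Operators belonging to different summands are at distance $1$, and $\cT$ contains the projections onto the $V_i$. The three properties follow.
\end{proof}

We need two facts about a standard complex Gaussian vector $x$, normalized by $\E|x_i|^2=1$. If $p\neq0$ is a polynomial of degree at most $d$ in $x,\bar x$, then
\begin{equation}\label{eq:gauss}
\|p\|_{L^8}\le7^{d/2}\|p\|_{L^2},\qquad
\Pr\big(|p|\le\varepsilon\|p\|_{L^2}\big)\le Cd\,\varepsilon^{1/d}.
\end{equation}
The first is hypercontractivity \cite[Chapter 5]{Janson}, and the second is the Carbery--Wright inequality \cite{CW}.

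\begin{proposition}[Displacement of a random vector]\label{prop:move}
With probability at least $0.9$, a standard Gaussian $x\in V$ satisfies
\[
\|gx-x\|\ge(2N)^{-C}\|g-1\|\qquad\text{for all }g\in G.
\]
\end{proposition}

\begin{proof}
For any matrix $M$ we have $\E|\langle Mx,x\rangle|^2=|\tr M|^2+\|M\|_{\HS}^2\ge\|M\|^2$. Let $x_i$ be the component of $x$ in $V_i$. By \eqref{eq:gauss}, Markov's inequality and a union bound, with probability at least $0.9$ we have
\begin{equation}\label{eq:good}
\|x\|^2\le20N,\qquad\|x_i\|\ge(2N)^{-C},\qquad|\langle(t-t')x,x\rangle|\ge(2N)^{-C}
\end{equation}
for all $i$ and all distinct $t,t'\in\cT$. If $t'=g^{-1}tg\ne t$ for some $t\in\cT$, then
\[
|\langle(t'-t)x,x\rangle|=|\langle tgx,gx\rangle-\langle tx,x\rangle|\le2\|x\|\,\|gx-x\|.
\]
Otherwise $g$ is scalar on each $V_i$, and $\|gx-x\|\ge\|g-1\|\min_i\|x_i\|$.
\end{proof}

\begin{definition}
A \emph{covariant} is a map $\phi\colon V\to V$, polynomial in $z$ and $\bar z$, that commutes with $S^1G$. Let $k(V,G)$ be the least $k$ such that the values of the covariants of degree $\le k$ span $V$ at some point. They then span $V$ at a generic point.
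\end{definition}

\begin{proposition}\label{prop:smallk}
We have $k(V,G)\le(2N)^C$.
\end{proposition}

\begin{proof}
Fix $x$ satisfying \eqref{eq:good}. For $t\in\cT$, let $L_t$ be the Lagrange polynomial equal to $1$ at $\langle tx,x\rangle$ and to $0$ at $\langle t'x,x\rangle$ for $t'\ne t$. Put $h(z)=\prod_tL_t(\langle tz,z\rangle)$. Then $g\mapsto h(gx)$ is the indicator function of the centralizer $G_0$ of $\cT$ in $G$. For $v\in V_i$, the covariant
\[
\phi(z)=\sum_{g\in G}h(g^{-1}z)\,\langle g^{-1}z,x_i\rangle\,gv
\]
has degree at most $2|\cT|^2+1$, and $\phi(x)=|G_0|\|x_i\|^2v$.
\end{proof}

\section{Arbitrary Representations}

We bound $\Dspan$ by constructing a polynomial that is concentrated at one point of an orbit.

\begin{lemma}\label{lem:peak}
If a polynomial $p$ of degree $d$ satisfies $|p(v)|>\sum_{g\ne1}|p(gv)|$ for some $v\in V$, then $\Dspan\le d$.
\end{lemma}

\begin{proof}
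The matrix $(p(h^{-1}gz))_{h,g\in G}$ is strictly diagonally dominant at $z=v$, so it is invertible over $\C(V)$. A linear relation over $\C(V)^G$ among the polynomials $p(h^{-1}z)$ would give a relation among its rows. These $|G|$ polynomials are therefore a basis of $\C(V)$ over $\C(V)^G$.
\end{proof}

\subsection{A fourth-power inequality}

The next inequality is the reason that $|G|$ and $N$ disappear from our bounds. Let $\delta$ be the indicator function of $1\in G$.

\begin{lemma}\label{lem:fourth}
Let $H_1,H_2$ be unitary representations of $G$. Let $A$ be a positive semidefinite operator on $H_1\otimes H_2$ that commutes with $G$ and satisfies $\tr(Ag)=\delta(g)$. Then the partial traces $B_g=\tr_{H_2}(Ag)$ satisfy
\[
\sum_{g\in G}\|B_g\|_{\HS}^4\le1 .
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis of $H_1$ that diagonalizes $B_1$. Let $a_i$ be the nonzero eigenvalues, so that $\sum a_i=1$. Regard
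\[
gA^{1/2}\in H_1\otimes\big(H_2\otimes(H_1\otimes H_2)^*\big)
\]
as a matrix $X_g$ with rows indexed by this basis. Then $X_gX_h^*=\tr_{H_2}(gAh^{-1})$. It follows that the $X_g$ are orthonormal, that $X_gX_g^*=B_1$, and that $X_gX_1^*=B_g$. In particular, the nonzero rows of $X_g$ are $\sqrt{a_i}\,u_{g,i}$, where $(u_{g,i})_i$ is an orthonormal family.

Put $c_{il}(g)=|\langle u_{g,i},u_{1,l}\rangle|^2$, so that $\|B_g\|_{\HS}^2=\sum_{i,l}a_ia_lc_{il}(g)$. Bessel's inequality gives
\[
\sum_ic_{il}(g)\le1,\qquad\sum_ga_ic_{il}(g)\le1.
\]
For the second bound, test the $X_g$ against the matrix whose only nonzero row is $u_{1,l}$, in position $i$. By Cauchy--Schwarz and the first bound,
\[
\|B_g\|_{\HS}^4\le\Big(\sum_{i,l}a_lc_{il}(g)\Big)\Big(\sum_{i,l}a_i^2a_lc_{il}(g)\Big)\le\sum_{i,l}a_i^2a_lc_{il}(g).
\]
By the second bound, the sum over $g$ is at most $\sum_{i,l}a_ia_l=1$.
\end{proof}

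\subsection{A random approximation to $\delta$}

Assume that $\Dirr(V,G)\le j$ with $j\ge1$. Let $W=V\oplus\C$, with trivial action on $\C$. Then $\Sym^jW$ contains every irreducible representation $\tau$. Let $\Pi_\tau$ be the orthogonal projection of $W^{\otimes j}$ onto one copy of $\tau$ in $\Sym^jW$, and put
\[
A=\frac1{|G|}\sum_\tau(\dim\tau)\,\Pi_\tau,\qquad
f_x(g)=\frac1{j!}\big\langle A(gx)^{\otimes j},x^{\otimes j}\big\rangle .
\]
The formula for the regular character gives $\tr(Ag^{\otimes j})=\delta(g)$.

\begin{lemma}\label{lem:wick}
For a standard Gaussian $x\in W$, we have $\E f_x(1)=1$ and
\[
\sum_{g\in G}\|f_x(g)\|_{L^8}^4\le14^{4j}.
\]
\end{lemma}

\begin{proof}
Wick's formula states that $\E\,x^{\otimes r}(x^{\otimes r})^*=\sum_{\pi\in S_r}\pi$, where $\pi$ permutes the tensor factors. The case $r=j$ gives the mean.

Now take $r=2j$ and $B=Ag^{\otimes j}$. Since $B$ is supported on $\Sym^jW$, the number $\tr((B\otimes B^*)\pi)$ depends only on the double coset of $\pi$ under $S_j\times S_j$. The double coset that exchanges $s$ factors has $\binom js^2j!^2$ elements. On it the trace equals $\|B_{s,g}\|_{\HS}^2$, where $B_{s,g}$ is the partial trace of $B$ over $j-s$ factors. Hence
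\[
\|f_x(g)\|_{L^2}^2=\sum_{s=0}^j\binom js^2\|B_{s,g}\|_{\HS}^2 .
\]
Lemma~\ref{lem:fourth} and the triangle inequality in $\ell^2(G)$ give $\sum_g\|f_x(g)\|_{L^2}^4\le\binom{2j}j^2\le2^{4j}$. Apply \eqref{eq:gauss} with $d=2j$.
\end{proof}

\subsection{Separation of orbits}

Lemma~\ref{lem:wick} says that $f_x^4$ typically has total mass at most exponential in $j$. We remove the mass away from the identity by multiplying by a power of an affine function.

\begin{theorem}\label{thm:A}
Suppose that every irreducible representation of $G$ occurs in $\C[V]_{\le j}$, where $j\ge1$. Then $\Dspan\le(2j)^C$. Consequently $\C(V)^G$ is generated in degree at most $(2j)^C$, and $\gamma(V,G)\le(2j)^C$.

If every irreducible representation occurs among the polynomials of degree $\le j$ in $x$ and $\bar x$, then $\gamma^U(V,G)\le(2j)^C$.
\end{theorem}

\begin{proof}
\emph{Step 1: a weighted distance.} Let $a$ be the partial trace of $A$ over all tensor factors but one. It is positive semidefinite, has trace $1$, and commutes with $G$. For $g\ne1$, changing one factor at a time gives
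\begin{equation}\label{eq:gap}
\sqrt2=\|(g^{\otimes j}-1)A^{1/2}\|_{\HS}\le j\,\|(g-1)a^{1/2}\|_{\HS}.
\end{equation}
So the Hermitian form $Q_g(x)=\|a^{1/2}(gx-x)\|^2$ has trace at least $2/j^2$.

Let $n=C_1j^4$, where the absolute constant $C_1$ is chosen in Step 3. Let $W_1$ be the sum of the eigenspaces of $a$ with eigenvalue at least $1/n$, and let $W_2=W_1^\perp$. Both are $G$-stable, they are orthogonal for $Q_g$, and $\dim W_1\le n$. Say that $g\ne1$ has \emph{type 1} if $Q_g$ has trace at least $j^{-2}$ on $W_1$, and \emph{type 2} otherwise.

\emph{Step 2: lower bounds for $Q_g$.} Let $x\in W$ be a standard Gaussian. An element of type 1 has $\|(g-1)|_{W_1}\|\ge1/j$. Apply Proposition~\ref{prop:move} to the image of $G$ in $U(W_1)$. With probability at least $0.9$,
\begin{equation}\label{eq:type1}
Q_g(x)\ge n^{-1}(2n)^{-C}j^{-2}\qquad\text{for all $g$ of type 1.}
\end{equation}

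For $g$ of type 2, the eigenvalues $\mu_i$ of $Q_g$ on $W_2$ lie in $[0,4/n]$. By \eqref{eq:gap} their sum is at least $j^{-2}$. Since $1+u\ge e^{u/2}$ on $[0,1]$,
\[
\E\,e^{-nQ_g(x)/4}\le\prod_i(1+n\mu_i/4)^{-1}\le e^{-n/(8j^2)}.
\]
Call $g$ \emph{bad} for $x$ if it has type 2 and $Q_g(x)\le1/(4j^2)$. By Markov's inequality, each $g$ is bad with probability at most $e^{-n/(16j^2)}$. Cauchy--Schwarz and Lemma~\ref{lem:wick} now give
\begin{equation}\label{eq:bad}
\E\sum_{g\text{ bad}}|f_x(g)|^4\le14^{4j}e^{-n/(32j^2)}.
\end{equation}

\emph{Step 3: choice of $x$.} We have $\|f_x(1)\|_{L^2}\ge1$. By \eqref{eq:gauss} there is a number $\varepsilon=(Cj)^{-2j}$ such that $|f_x(1)|\ge\varepsilon$ with probability at least $0.9$. Choose $C_1$ so that the right side of \eqref{eq:bad} is at most $\varepsilon^4/100$ for all $j$. By Markov's inequality, each of the events
\[
\sum_{g\text{ bad}}|f_x(g)|^4\le\frac{\varepsilon^4}{10},\qquad
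\sum_{g}|f_x(g)|^4\le10\cdot14^{4j},\qquad
0<\langle ax,x\rangle\le10
\]
has probability at least $0.9$. Fix an $x$ that satisfies these three conditions, \eqref{eq:type1}, and $|f_x(1)|\ge\varepsilon$. There is a number $\eta=(2j)^{-C}$ such that $Q_g(x)\ge\eta$ for every $g\ne1$ that is not bad.

\emph{Step 4: the polynomial.} Put
\[
b(g)=\frac{\langle a(gx+x),x\rangle}{2\langle ax,x\rangle}.
\]
Then $b(1)=1$. Cauchy--Schwarz and the parallelogram law give
\[
|b(g)|^2\le1-\frac{Q_g(x)}{4\langle ax,x\rangle}\le1-\frac{Q_g(x)}{40}.
\]
Therefore
\[
\sum_{g\ne1}|f_x(g)^4b(g)^m|\le\frac{\varepsilon^4}{10}+10\cdot14^{4j}e^{-m\eta/80}.
\]
For some integer $m\le(2j)^C$ the right side is less than $\varepsilon^4\le|f_x(1)|^4$. Write $x=(v,x_0)\in V\oplus\C$. Since $gx=(gv,x_0)$, we have $f_x(g)^4b(g)^m=p(gv)$ for a polynomial $p$ on $V$ of degree at most $4j+m$. Lemma~\ref{lem:peak} bounds $\Dspan$.

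\emph{Step 5: consequences.} Theorem~\ref{thm:BD} provides generators of the invariant field. Write each generator of $\C[V]^G$ as a rational function of them. Outside the complex hypersurface where a denominator vanishes, the field generators determine the values of all invariants, and hence the orbit. This bounds $\gamma$.

For the last assertion, apply this to $V\oplus\overline V$. The real subspace $\{(x,\bar x)\}$ lies in no complex hypersurface, and polynomial invariants restrict on it to unitary invariants of $V$.
\end{proof}

\section{Irreducible Representations}\label{sec:irr}

In this section $V$ is irreducible, $N\ge2$, and
\[
c=\frac{\log|\bG|}{\log N}.
\]
Since $G$ spans $\End(V)$, we have $c\ge2$. Equality holds for the Heisenberg group. In sums over $\bG$, the summands will not depend on the choice of representatives in $G$.

\subsection{Covariants of low degree}

\begin{theorem}\label{thm:cov}
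There is an absolute constant $C_0$ such that $k(V,G)\le10c$ whenever $N\ge C_0c^6$. In all cases $k(V,G)\le c^{\,C}$.
\end{theorem}

\begin{proof}
If $N<C_0c^6$, Proposition~\ref{prop:smallk} gives the second assertion. So it suffices to prove the first.

Let $m=\lceil4c\rceil$ and $\omega(t)=|t|^{2m}\bar t$. For fixed $x,v\in V$, the map
\[
z\longmapsto\sum_{g\in\bG}\omega(\langle gx,z\rangle)\,gv
\]
is a covariant of degree $2m+1\le10c$. Its value at $x$ is $R(x)v$, where
\[
R(x)=\sum_{g\in\bG}\omega(\langle gx,x\rangle)\,g.
\]
We show that $R(x)$ is invertible for some $x$.

Put $\psi(g)=\tr(g)/N$ and $S_p=\sum_{g\in\bG}|\psi(g)|^p\ge1$. By Schur's lemma,
\[
\sum_{g\in\bG}\omega(\psi(g))\,g=S_{2m+2}\,I.
\]
Let $x$ be uniform on the unit sphere. The function $\Delta_g=\langle gx,x\rangle-\psi(g)$ has mean zero and is $2$-Lipschitz. Concentration on the sphere \cite{Ledoux} gives $\|\Delta_g\|_{L^{2m+1}}\le\eta$, where $\eta=C\sqrt{m/N}$. Moreover,
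\[
|\omega(s+\Delta)-\omega(s)|\le(2m+1)|\Delta|(|s|+|\Delta|)^{2m}.
\]
The inequalities of H\"older and Minkowski, first in $x$ and then on $\bG$, yield
\begin{align*}
\E\|R(x)-S_{2m+2}I\|&\le(2m+1)\eta\sum_{g\in\bG}(|\psi(g)|+\eta)^{2m}\\
&\le(2m+1)\eta\,S_{2m}\big(1+\eta|\bG|^{1/(2m)}\big)^{2m}.
\end{align*}
By the choice of $m$ we have $|\bG|^{1/m}\le N^{1/4}$. Another use of H\"older's inequality gives
\[
S_{2m}\le|\bG|^{1/(m+1)}S_{2m+2}^{m/(m+1)}\le N^{1/4}S_{2m+2}.
\]
For $C_0$ large enough, $N\ge C_0c^6$ implies $(2m+1)\eta N^{1/4}\le\frac12$. The expectation is then at most $\frac12e^{1/2}S_{2m+2}<S_{2m+2}$, so some $R(x)$ is invertible.
\end{proof}

\subsection{Recovering the group and recovering the orbit}

Invariants cannot determine generic orbits before they determine the group. We show that, up to the factor $k(V,G)$, this is the only obstruction. The proof uses the classical device of taking the values of covariants as a frame.

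\begin{definition}
Let $K$ be $G$ or $S^1G$. Let $\kappa(K)$ be the least $d\ge2$ such that every real-linear map of $V$ preserving all $K$-invariant real multilinear forms of order $\le d$ belongs to $K$.
\end{definition}

Such a map preserves the real and imaginary parts of the inner product, so it is unitary.

\begin{theorem}\label{thm:B}
For $K=G$ and for $K=S^1G$,
\[
\kappa(K)\le\gamma^U(V,K)\le k(V,G)\,\kappa(K).
\]
\end{theorem}

\begin{proof}
There are no linear invariants, so $d=\gamma^U(V,K)$ is at least $2$. If $U$ preserves the invariant forms of order $\le d$, it preserves the unitary invariants of degree $\le d$. Hence $Ux\in Kx$ for generic $x$. A finite union of proper eigenspaces of the maps $g^{-1}U$, $g\in G$, cannot be dense. So $U$ is a scalar multiple of an element of $G$. If $K=G$, the same argument with the eigenvalue $1$ shows that $U\in G$.

For the upper bound, write $k=k(V,G)$ and $\kappa=\kappa(K)$. Given a generic $x$, choose covariants $\phi_1,\dots,\phi_{2N}$ of degree $\le k$ whose values at $x$ form a real basis. Let $y$ agree with $x$ on the $K$-invariants of degree $\le k\kappa$, and define a real-linear map by $U\phi_i(x)=\phi_i(y)$.

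If $\beta$ is an invariant form of order $r\le\kappa$, then $\beta(\phi_{i_1},\dots,\phi_{i_r})$ is an invariant of degree $\le k\kappa$. So $U$ preserves $\beta$, and therefore $U\in K$. Finally,
\[
\langle y,\phi_i(y)\rangle=\langle x,\phi_i(x)\rangle=\langle Ux,\phi_i(y)\rangle
\]
for all $i$. Hence $y=Ux$.
\end{proof}

\subsection{Tensor powers and the global phase}

\begin{theorem}\label{thm:nu}
Let $j=\nu(V,G)$. Then
\[
\gamma^P(V,G)\le(2j)^C\qquad\text{and}\qquad|Z|\le\gamma^U(V,G)\le|Z|+(2j)^C.
\]
If $N\ge C_0(4j)^6$, one may replace $(2j)^C$ by $160j^2+4$.
\end{theorem}

\begin{proof}
The dimensions of the irreducible representations of $\bG$ sum to at most $N^{2j}$. So $|\bG|\le N^{4j}$, that is, $c\le4j$. By Theorem~\ref{thm:cov}, $k=k(V,G)$ is at most $(2j)^C$, and at most $40j$ in the stated range.

Every function on $\bG$ is a linear combination of matrix coefficients of $\End(V)^{\otimes j}$. These are spanned by products of $j$ factors $\langle gv,w\rangle$ and $j$ conjugates of such factors. Fix a generic $x$. Any $v$ equals $\phi(x)$ for a covariant $\phi$ of degree $\le k$, and then $\langle gv,w\rangle=\langle\phi(gx),w\rangle$. Thus there is an $S^1$-invariant polynomial $h$ in $z,\bar z$, of degree $\le2jk$, such that $h(gx)=1$ for $g\in Z$ and $h(gx)=0$ otherwise.

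The $S^1G$-invariants
\[
\sum_{g\in\bG}|h(gz)|^2,\qquad\sum_{g\in\bG}|h(gz)|^2\,\|(gz)(gz)^*-xx^*\|_{\HS}^2
\]
have degree at most $4jk+4$, and take the values $1$ and $0$ at $x$. Suppose they take the same values at $y$. Then $h(gy)\ne0$ for some $g$, and for this $g$ we have $gy\in S^1x$. Hence $\gamma^P\le4jk+4$.

The $G$-invariant
\[
\sum_{g\in\bG}h(gz)\langle gz,x\rangle^{|Z|}
\]
has degree at most $|Z|+2jk$. Its value at $\lambda x$ is $\lambda^{|Z|}\|x\|^{2|Z|}$, so it determines $\lambda\in S^1$ modulo $Z$. Conversely, a $Z$-invariant monomial of degree less than $|Z|$ is $S^1$-invariant. So no lower degree can fix the phase.
\end{proof}

\subsection{The factor $c$ is necessary}

If the $S^1G$-invariants of degree $\le d$ separate generic orbits, their generic common level sets have dimension one. They must therefore span a space of dimension at least $2N-1$. We refer to this as the \emph{counting bound}.

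\begin{example}\label{ex:sharp}
Let $V=(\C^2)^{\otimes n}$. Let $G$ be generated by the permutations of the factors and by the shift $T_i$ and modulation $M_i$ on each factor. Then $|\bG|=4^nn!$ and $c\sim\log_2n$.

The tensors $\sum_iT_i^{\otimes4}$ and $\sum_iM_i^{\otimes4}$ give invariant forms of order $8$. Suppose that a unitary $U$ preserves them. Conjugation by $U$ then preserves the quartic $H\mapsto\sum_i\tr(T_iH)^4$ on Hermitian matrices. So it permutes the $\pm T_i$, which maximize this quartic on their sphere. It likewise permutes the $\pm M_i$, and the commutation relations force the same permutation of indices. Some element of $G$ acts in the same way, so $U\in S^1G$. Thus $\kappa(S^1G)\le8$.

On the other hand, $S_n$-invariance leaves at most $\dim\Sym^n(\C^{2^d})$ independent invariants in each bidegree of total degree $\le d$. If $2^d\le n/10$, this is at most $(11e)^{n/10}<(3/2)^n$. The counting bound gives $\gamma^P\ge(1-o(1))c$. So the bound $\gamma^P\le10c\,\kappa(S^1G)$, which applies for large $n$, is attained up to a constant factor.
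\end{example}

\section{Primitive Groups}\label{sec:prim}

Let $\Gamma_r$ be the class of finite groups each of whose nonabelian composition factors is sporadic, alternating of degree $\le r$, or of Lie type of rank $\le r$. It contains all solvable groups. We use two known results. Recall that a \emph{base} of a permutation group is a set of points with trivial pointwise stabilizer.

\begin{theorem}[\cite{GSS}]\label{thm:GSS}
Every primitive permutation group in $\Gamma_r$ has a base of size at most $b$, where $b$ depends only on $r$.
\end{theorem}

\begin{theorem}[\cite{Gluck}]\label{thm:Gluck}
Let $\chi$ be a nontrivial irreducible character of a quasisimple group of Lie type over $\F_q$. Then $|\chi(h)|\le Cq^{-1/2}\chi(1)$ for every noncentral $h$.
\end{theorem}

\subsection{The upper bound}

The next proof passes from character ratios to tensor powers as in \cite{LST}.

\begin{lemma}\label{lem:simple}
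Suppose that $\bG$ has a nonabelian simple normal subgroup $T\in\Gamma_r$ that acts irreducibly. Then $\nu(V,G)\le j_0$, where $j_0$ depends only on $r$.
\end{lemma}

\begin{proof}
Since $T$ is perfect and irreducible, its centralizer in $\bG$ is trivial. So $\bG\le\operatorname{Aut}(T)$. The representation $\End(V)$ of $\bG$ is faithful and contains the trivial one, so $\nu\le|\bG|$ by the Burnside--Brauer theorem. We may therefore discard finitely many $T$, and assume that $T$ is of Lie type over $\F_q$ with $q$ large.

Let $\psi=\tr/N$, and let $g$ be nonscalar. By Schur's lemma, the average of $hgh^{-1}$ over $h\in T$ is $\psi(g)I$. Hence
\[
|\psi(g)|^2=\frac1{|T|}\sum_{h\in T}\psi(hgh^{-1}g^{-1})\le\frac{|C_T(g)|}{|T|}+Cq^{-1/2}\le q^{-\alpha}.
\]
Here we used Theorem~\ref{thm:Gluck}, and \eqref{eq:LS} for the permutation representation on the cosets of the proper subgroup $C_T(g)$.

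Since $|\operatorname{Aut}(T)|\le q^{Cr^2}$, there is $j_0=j_0(r)$ such that $\sum_{1\neq g\in\bG}|\psi(g)|^{2j_0}<1$. The character $|\tr|^{2j_0}$ then has positive inner product with every irreducible character of $\bG$.
\end{proof}

\begin{theorem}\label{thm:C}
For each $r$ there is $d_r$ such that every primitive linear group $G\in\Gamma_r$ satisfies
\[
\gamma^P(V,G)\le d_r\qquad\text{and}\qquad|Z|\le\gamma^U(V,G)\le|Z|+d_r.
\]
\end{theorem}

\begin{proof}
The case $N=1$ is clear. By Theorem~\ref{thm:nu} it suffices to prove that $\nu(V,G)\le j_0+4b$, and we use induction on $N$. Call a representation \emph{full} if it contains every irreducible representation. Fullness is preserved by restriction, by induction and by outer tensor products. It also passes from $\End(V)^{\otimes j}$ to higher powers.

\emph{Tensor products.} Suppose that $G$ has a reducible nonscalar normal subgroup. By Clifford theory, $G$ preserves a decomposition $V=V_1\otimes V_2$ with $\dim V_i>1$. So $\bG\le\bG_1\times\bG_2$, where $\bG_i\le PU(V_i)$ is a primitive quotient of $\bG$. Since $\End(V)=\End(V_1)\otimes\End(V_2)$, the claim follows by induction.

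We may now assume that a minimal normal subgroup $\overline L$ of $\bG$ has irreducible preimage $L$.

\emph{The abelian case.} If $\overline L$ is abelian, Schur's lemma shows that the commutator pairing on $\overline L$ is nondegenerate. The elements of $L$ span $\End(V)$. So $\End(V)$ is a sum of eigenlines $E_\xi$, one for each $\xi$ in the character group $X$ of $\overline L$.

An element of $G$ that acts trivially on $\overline L$ multiplies the elements of $L$ by a character. Some element of $L$ does the same, and the two differ by a scalar. Thus $H=\bG/\overline L$ acts faithfully on $X$, and it acts irreducibly by the minimality of $\overline L$.

Apply Theorem~\ref{thm:GSS} to the primitive affine group $X\rtimes H$. It gives $\xi_1,\dots,\xi_b\in X$ with trivial joint stabilizer in $H$. For any $\xi_0\in X$, the translates of $E_{\xi_0}\otimes\dots\otimes E_{\xi_b}$ span $\Ind_{\overline L}^{\bG}(\xi_0\cdots\xi_b)$. Letting $\xi_0$ vary shows that $\End(V)^{\otimes(b+1)}$ is full.

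\emph{The nonabelian case.} Here $\overline L=T_1\times\dots\times T_s$ with $T_i$ simple, and $V=V_1\otimes\dots\otimes V_s$ accordingly. The group $\bG$ permutes the subalgebras $\End(V_i)$ transitively. Let $P\le S_s$ be the image of this action and $\bG_0$ its kernel. Lemma~\ref{lem:simple} applies to the image of $\bG_0$ in each $PU(V_i)$. So $\End(V)^{\otimes j_0}$ is full for $\bG_0$.

For $S\subset\{1,\dots,s\}$, let $\Sigma_S\in\End(V\otimes V)$ exchange the two copies of $V_i$ for each $i\in S$. These operators are linearly independent, and $\bG$ permutes them through $P$. The wreath product $S_3\wr P$ is primitive on $\{1,2,3\}^s$. By Theorem~\ref{thm:GSS} there are $b$ three-colorings of $\{1,\dots,s\}$, and hence $2b$ subsets, with trivial joint stabilizer in $P$. So $\End(V)^{\otimes4b}$ contains the regular representation $\C[P]$. It follows that $\End(V)^{\otimes(j_0+4b)}$ contains
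\[
\C[P]\otimes\End(V)^{\otimes j_0}=\Ind_{\bG_0}^{\bG}\End(V)^{\otimes j_0},
\]
which is full.
\end{proof}

\subsection{Necessity of the hypotheses}

Example~\ref{ex:dihedral} shows that primitivity cannot be weakened to irreducibility. The condition on composition factors cannot be weakened either.

\begin{proposition}\label{prop:converse}
Let $T$ run through alternating groups of degree tending to infinity, or simple groups of Lie type of rank tending to infinity. Then $T$ has a primitive representation $V$ with $\gamma^P(V,T)\to\infty$.
\end{proposition}

\begin{proof}
Let $\Omega$ be a smallest set on which $T$ acts nontrivially, and let $V$ be a nontrivial irreducible constituent of $\C^\Omega$. A system of imprimitivity would give a nontrivial action on at most $N<|\Omega|$ points, so $V$ is primitive. Both $V$ and $\overline V$ occur in $\C^\Omega$. In each bidegree of total degree $\le d$, the number of independent invariants is therefore at most the number of $T$-orbits on $\Omega^d$.

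For $A_m$ with $m\ge d+2$, there are at most $d^d$ orbits, while $N=m-1$.

For a classical group of large rank $\ell$, we may take $\Omega$ to be an orbit of lines in the natural module or, for $Sp_{2\ell}(2)$, an orbit of quadratic forms polarizing to the symplectic form. See \cite[\S5.2]{KL} and \cite[Table 4]{GMPS}. Two such quadratic forms differ by the square of a linear form, so a $d$-tuple of them amounts to one form and $d-1$ vectors. By Witt's theorem, a tuple of vectors is determined up to isometry by its linear relations and the values of the forms on it. The relevant quasisimple group has index at most $\max(4,q+1)$ in the isometry group. So there are at most $q^{Cd^2}$ orbits on $\Omega^d$, while $N\ge q^{\alpha\ell}$ by \eqref{eq:LS}.

In both cases the counting bound eventually excludes any fixed $d$.
\end{proof}

\section{Summary and Discussion}

\begin{theorem}[Main result]\label{thm:main}
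There is an absolute constant $C$ such that the following hold for finite unitary groups $G$ and all $j\ge1$.
\begin{enumerate}
\item If $\C[V]_{\le j}$ contains every irreducible representation of $G$, then $\Dspan$ and $\gamma(V,G)$ are at most $(2j)^C$.
\item If $V$ is irreducible, $N\geq2$, and $\End(V)^{\otimes j}$ contains every irreducible representation of $\bG$, then $\gamma^P(V,G)\le(2j)^C$ and $|Z|\le\gamma^U(V,G)\le|Z|+(2j)^C$.
\item If $V$ is irreducible, $N\ge2$, and $|\bG|=N^c$, then $\kappa(G)\le\gamma^U(V,G)\le c^{\,C}\kappa(G)$.
\item Let $\mathcal S$ be a set of nonabelian finite simple groups. Then $\gamma^P$ is bounded on the primitive linear groups whose nonabelian composition factors lie in $\mathcal S$ if and only if $\mathcal S\subset\Gamma_r$ for some $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Theorem~\ref{thm:A}, and (2) is Theorem~\ref{thm:nu}. Part (3) combines Theorems~\ref{thm:cov} and~\ref{thm:B}. Part (4) combines Theorem~\ref{thm:C} and Proposition~\ref{prop:converse}.
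\end{proof}

The regular representation falls under (1) and the Heisenberg group under (2), both with $j=1$. The Heisenberg group has two features: a bounded degree recovers the orbit up to phase, and the order of the center is the cost of the phase. By Theorem~\ref{thm:C}, every primitive solvable group has both. We have not optimized the constants, and the general theorems do not reproduce the values $3$ and $6$.

\subsection{Open problems}

\begin{enumerate}
\item Is $\Dspan\le C\Dirr$? Scalar cyclic groups show that nothing better than a linear bound is possible.
\item Does part (2) of Theorem~\ref{thm:main} hold for reducible $V$?
\item Can Proposition~\ref{prop:move} be proved without the classification of finite simple groups? This would remove the classification from part (1).
\end{enumerate}

\end{document}
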